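# An extragradient-like selection method for variational inequalities and fixed point problems with unknown asymptotic constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a monotone, Lipschitz continuous variational inequality and a continuous asymptotically κ-strict pseudocontractive mapping in the intermediate sense, and assume that some solution of the former is a fixed point of the latter. We give an extragradient-like method that neither uses the asymptotic constants of the mapping nor restricts how slowly they tend to zero. The constants may even depend on the point. The method converges strongly to the viscosity solution if and only if a single residual tends to zero. This happens whenever the problem satisfies an error bound whose modulus is supplied to the method. For κ = 0 and a linear modulus, the method converges to that solution for all large slopes if and only if a Lagrange multiplier exists.

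We then classify the classes of problems described by decay rates and concave moduli. Such a class admits a convergent method based on evaluations of the mapping exactly when its rates have a common null majorant, up to constant factors, or its moduli are equicontinuous at zero. Necessity holds already in ℝ⁴ and for randomized methods.

**MSC:** 47H09; 47J20; 47J25.

**Keywords:** extragradient-like method, variational inequality, asymptotically strict pseudocontractive mapping in the intermediate sense, strong convergence, error bound, demiclosedness principle

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone and Lipschitz continuous. We write $\Omega$ for the solution set of the variational inequality

$$\text{find }\bar x\in C\text{ with }\langle A\bar x,y-\bar x\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

Given a mapping $S:C\to C$ with fixed point set $F(S)$ and a contraction $f:C\to C$, we seek the *viscosity solution* $q=P_Ff(q)$, where $F=F(S)\cap\Omega$. For nonexpansive $S$, this can be done by combining the extragradient method of Korpelevich [1] with the viscosity method of Moudafi [2].

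Sahu, Xu and Yao [3] introduced the asymptotically κ-strict pseudocontractive mappings in the intermediate sense. Their powers $S^n$ are strict pseudocontractions up to a relative error $\gamma_n\to0$ and an absolute error $c_n\to0$. Ceng, Ansari, Wong and Yao [4, Theorem 3.1] studied an extragradient-like scheme for such $S$, assuming uniform continuity and $\sum\gamma_n<\infty$. Their theorem states that the iterates converge strongly to $q$ if and only if three conditions hold: $\{Ax_n\}$ is bounded, $\|x_n-S^nx_n\|\to0$, and $\liminf_n\langle Ax_n,y-x_n\rangle\ge0$ for all $y\in C$. With the summable step sizes used in their proof, these conditions can hold only when $f(q)=q$; see Remark 3.1.

Convergence without conditions on the iterates has been obtained by using information about $\gamma_n$ and $c_n$. The hybrid methods of Ceng and Yao [5] and Ge [6] insert these constants into the algorithm. For asymptotically nonexpansive mappings, the anchored methods of Shioji and Takahashi [7] and Ceng and Shang [8] tie the constants to the step sizes, and [8] also assumes asymptotic regularity along the iterates. The scheme of Dehghan [9] avoids the constants, but it projects onto convex hulls of sublevel sets of the residual, which finitely many evaluations do not determine.

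In this paper, we use finitely many evaluations per step and no information about $\gamma_n$ and $c_n$. We assume that $S$ is continuous and $F\ne\emptyset$, and prove the following.

(i) Our method converges strongly to $q$ if and only if one residual tends to zero. Summability and uniform continuity are not needed, and $\gamma_n,c_n$ may depend on the point. The criterion is met under an error bound with a known modulus (Theorem 3.1).

(ii) For a linear modulus, convergence to $q$ implies the existence of a Lagrange multiplier. For $\kappa=0$ and a large enough slope, the converse holds too (Theorem 3.2).

(iii) A class of problems described by decay rates and concave moduli is solvable exactly when it has a common rate or a common modulus (Theorem 3.3). In particular, under the hypotheses of [4] alone, no method based on evaluations of $S$ always converges to a point of $F$.

The method runs several viscosity iterations in parallel and combines them by solving a matrix game. It is more expensive than the scheme of [4], and we make no claim about efficiency.

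Cesàro means are used as in [7], and the averaging of extragradient steps follows Nemirovski [10]. The comparison of candidates is related to Lepskii's principle [11] and to exact penalization. The negative result is an analogue of Bakushinskii's theorem [12] on regularization with an unknown noise level, and it hides information in the manner of Nemirovski and Yudin [13].

## 2. Preliminaries

We write $P_D$, $d(\cdot,D)$ and $N_D$ for the metric projection, the distance function and the normal cone of a closed convex set $D$. A *modulus* is a continuous nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.

**Definition 2.1.** Let $\kappa\in[0,1)$. A mapping $S:C\to C$ is *pointwise asymptotically κ-strict pseudocontractive in the intermediate sense* if, for each $x\in C$, there are nonnegative null sequences $\gamma_k(x),c_k(x)$ and an index $k(x)$ such that

$$\|S^kx-S^ky\|^2\le(1+\gamma_k(x))\|x-y\|^2+\kappa\|x-S^kx-(y-S^ky)\|^2+c_k(x) \tag{2.1}$$

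for all $y\in C$ and $k\ge k(x)$.

When these data do not depend on $x$, this is the class of [3, 4]. The case $\kappa=0$ includes Kirk's mappings of asymptotically nonexpansive type [14]. The following hypothesis is in force throughout.

**(H)** $A:C\to H$ is monotone and $L$-Lipschitz, $f:C\to C$ is a contraction with constant $\alpha<1$, $S$ is continuous and satisfies Definition 2.1, and $F=F(S)\cap\Omega\neq\emptyset$.

Put $B_k=I-S^k$. Expanding the left side of (2.1) gives the equivalent inequality

$$(1-\kappa)\|B_kx-B_ky\|^2\le2\langle B_kx-B_ky,x-y\rangle+\gamma_k(x)\|x-y\|^2+c_k(x). \tag{2.2}$$

Hence

$$\|B_kx-B_ky\|\le\frac{2\|x-y\|}{1-\kappa}+\Big(\frac{\gamma_k(x)\|x-y\|^2+c_k(x)}{1-\kappa}\Big)^{1/2}. \tag{2.3}$$

Define

$$T_n=\frac1n\sum_{k=n+1}^{2n}S^k,\qquad \sigma_n(x)=\Big(\frac1n\sum_{k=n+1}^{2n}\|B_kx\|^2\Big)^{1/2},\qquad \sigma(x)=\limsup_{k\to\infty}\|B_kx\|.$$

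Then $\|x-T_nx\|\le\sigma_n(x)$. Also put $\varepsilon_n(x)=\frac1n\sum_{k=n+1}^{2n}(\gamma_k(x)+c_k(x))$, which tends to $0$.

**Lemma 2.1.** *Let $p\in F(S)$.*

*(a) For all large $n$ and all $z\in C$,*
$$2\langle z-T_nz,z-p\rangle\ge(1-\kappa)\sigma_n(z)^2-\varepsilon_n(p)(1+\|z-p\|^2).$$

*(b) The mappings $S^k$, $k\ge k(p)$, are uniformly bounded on bounded sets. If $z_n\to p$, then $\sigma_n(z_n)\to0$.*

*(c) The function $\sigma$ is Lipschitz continuous, and $F(S)=\{x:\sigma(x)=0\}$ is closed and convex.*

*(d) If $\kappa=0$, then $d(x,F(S))\le\sigma(x)$ for all $x\in C$.*

*Proof.* Parts (a) and (b) follow from (2.2) and (2.3) with $x=p$.

(c) Lipschitz continuity follows from (2.3). If $\sigma(x)=0$, then $S^kx\to x$, so $Sx=x$ by continuity. Let $z=tp_1+(1-t)p_2$ with $p_i\in F(S)$ and $t\in[0,1]$. Add the inequalities (2.2) for $(p_1,z)$ and $(p_2,z)$ with weights $t$ and $1-t$. The inner products cancel, so $B_kz\to0$.

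(d) This is the classical asymptotic center argument. The function $R(y)=\limsup_k\|S^kx-y\|^2$ is $\|y\|^2$ plus a continuous convex function. It therefore has a minimizer $m\in C$, and $R(y)\ge R(m)+\|y-m\|^2$ on $C$. For large $j$ we have $R(S^jm)\le(1+\gamma_j(m))R(m)+c_j(m)$. Thus $S^jm\to m$, so $m\in F(S)$, and $\|x-m\|^2\le R(x)=\sigma(x)^2$. □

The next lemma is a quantitative form of the demiclosedness principle of [3].

**Lemma 2.2.** *Let $z_l\in C$, $z_l\rightharpoonup z$, $n_l\to\infty$ and $\sigma_{n_l}(z_l)\to s$. Then $\sigma(z)\le 2s/(1-\kappa)$.*

*Proof.* Write $n=n_l$ and $u_i=S^iz_l$, and let a bar denote the mean over $n<i\le2n$. Put $a_l=\|z_l-T_nz_l\|$ and

$$V_l=\overline{\|u_i-T_nz_l\|^2}=\sigma_n(z_l)^2-a_l^2.$$

Passing to a subsequence, we may assume that $a_l\to a\le s$. By Lemma 2.1(b), there is $M\ge1$ with $\|u_i-z\|^2\le M$ for all large $l$ and all $i>n$.

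Fix $k\ge k(z)$, and put $e=B_kz$ and $d_i=B_ku_i=u_i-u_{i+k}$. Shifting the averaging window by $k$ changes at most $2k$ bounded terms. Hence, as $l\to\infty$,

$$\overline{d_i}\to0,\qquad\overline{\|u_i-z\|^2-\|u_{i+k}-z\|^2}\to0,\qquad\overline{\|d_i\|^2}\le4V_l+o(1).$$

Apply (2.2) to $(z,u_i)$, use the identity

$$2\langle d_i,u_i-z\rangle=\|d_i\|^2+\|u_i-z\|^2-\|u_{i+k}-z\|^2,$$

and average. This gives

$$(1-\kappa)\|e\|^2\le2\langle e,z-z_l\rangle+2a_l\|e\|+4\kappa V_l+M(\gamma_k(z)+c_k(z))+o(1).$$

Letting $l\to\infty$ and then $k\to\infty$, we obtain

$$\sigma(z)\big((1-\kappa)\sigma(z)-2a\big)\le4\kappa(s^2-a^2).$$

If $(1-\kappa)\sigma(z)>2s$, the left side is strictly larger than

$$\frac{4s(s-a)}{1-\kappa}\ge\frac{2(s^2-a^2)}{1-\kappa}\ge4\kappa(s^2-a^2),$$

which is a contradiction. □

Put $\lambda_n=n^{-1/2}$, and define

$$E_nx=P_C\big(x-\lambda_nAP_C(x-\lambda_nAx)\big),\qquad Q_nw=\frac1N\sum_{i=0}^{N-1}E_n^iw,\quad N=\lceil n(1+\|w\|^2)\rceil,$$

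$$\Omega_n=\{x\in C:\langle Av,x-v\rangle\le\lambda_n(1+\|v\|^2+\|Av\|^2)\ \ \forall v\in C\}.$$

By Minty's lemma, $\Omega=\{x\in C:\langle Av,x-v\rangle\le0\ \forall v\in C\}$. Hence $\Omega$ is closed and convex, and each $\Omega_n$ is convex and contains $\Omega$. Moreover, if $n_l\to\infty$, every weak limit of points $z_l\in\Omega_{n_l}$ lies in $\Omega$.

**Lemma 2.3.** *If $n\ge2L^2$ and $w\in C$, then $Q_nw\in\Omega_n$, and $\|Q_nw-p\|\le\|w-p\|$ for all $p\in\Omega$.*

*Proof.* Let $x,v\in C$, $\lambda=\lambda_n$, $y=P_C(x-\lambda Ax)$ and $t=E_nx$. The projection inequality for $t$ gives

$$\|t-v\|^2\le\|x-v\|^2+2\lambda\langle Ay,v-y\rangle-\|x-y\|^2-\|y-t\|^2+2\langle x-\lambda Ay-y,t-y\rangle.$$

By the projection inequality for $y$, the last term is at most $2\lambda L\|x-y\|\|t-y\|$. Monotonicity and $\lambda^2L^2\le1/2$ then yield

$$\|t-v\|^2\le\|x-v\|^2-2\lambda\langle Av,y-v\rangle-\tfrac12\|x-y\|^2.$$

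For $v\in\Omega$ this gives $\|E_nx-v\|\le\|x-v\|$, and the second assertion follows. For general $v$ it gives

$$2\lambda\langle Av,x-v\rangle\le\|x-v\|^2-\|E_nx-v\|^2+2\lambda^2\|Av\|^2.$$

Sum this over $x=E_n^iw$, $0\le i<N$, and use $\|w-v\|^2\le(1+\|w\|^2)(1+\|v\|^2)$. The result is $Q_nw\in\Omega_n$. □

Since $F$ is closed and convex, the contraction $P_Ff$ has a unique fixed point $q$. Put

$$G=I-f,\qquad\mu=1-\alpha,\qquad g=\|Gq\|,\qquad h(z)=-2\langle Gq,z-q\rangle-\frac\mu2\|z-q\|^2.$$

The mapping $G$ is $\mu$-strongly monotone and $2$-Lipschitz, and $\langle Gq,p-q\rangle\ge0$ for $p\in F$. The function $h$ is weakly upper semicontinuous, bounded above by $2g^2/\mu$, and nonpositive on $F$. Also, $h(z)>0$ implies $\|z-q\|<4g/\mu$.

For a modulus $\psi$, define

$$\Theta(\psi)=\limsup_{n\to\infty}\ \sup_{z\in\Omega_n}\big(h(z)-\psi(\sigma_n(z))\big)\in[0,2g^2/\mu].$$

**Lemma 2.4.** *(a) If $\Theta(\psi)>0$, then $h(z)>\psi\big(\frac{1-\kappa}2\sigma(z)\big)$ for some $z\in\Omega$.*

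*(b) If $\psi>0$ on $(0,\infty)$, then $\Theta(\Lambda\psi)\to0$ as $\Lambda\to\infty$.*

*Proof.* (a) Choose $n_l\to\infty$ and $z_l\in\Omega_{n_l}$ with $h(z_l)-\psi(\sigma_{n_l}(z_l))\to\Theta(\psi)$. The $z_l$ are bounded, so we may assume that $z_l\rightharpoonup z\in\Omega$ and $\sigma_{n_l}(z_l)\to s<\infty$. Then $h(z)>\psi(s)$, and Lemma 2.2 applies.

(b) The quantity $\Theta(\Lambda\psi)$ is nonincreasing in $\Lambda$. If its limit is positive, there are $\delta>0$, $n_l\to\infty$ and $z_l\in\Omega_{n_l}$ with $h(z_l)-l\psi(\sigma_{n_l}(z_l))\ge\delta$. Then $\{z_l\}$ is bounded and $\sigma_{n_l}(z_l)\to0$. By Lemma 2.2, a weak cluster point $z$ belongs to $F$. But $h(z)\ge\delta$, which is impossible. □

For $0<\nu\le1/2$, our basic step is

$$U_{n,\nu}z=Q_{n+1}\big((1-\nu-\nu^2)z+\nu^2f(z)+\nu T_nz\big).$$

The argument of $Q_{n+1}$ equals $z-\nu^2Gz-\nu(z-T_nz)$. By Lemma 2.3, for $n\ge2L^2$ and $x\in\Omega$,

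$$\begin{aligned}\|U_{n,\nu}z-x\|^2\le{}&\|z-x\|^2-2\nu^2\langle Gz,z-x\rangle-2\nu\langle z-T_nz,z-x\rangle\\&+2\nu^4\|Gz\|^2+2\nu^2\sigma_n(z)^2.\end{aligned} \tag{2.4}$$

**Proposition 2.1.** *Let $\nu_*=\min\{(1-\kappa)/4,\sqrt\mu/8\}$. There is a function $\eta:(0,\nu_*]\to[0,\infty)$, with $\eta(\nu)\to0$ as $\nu\to0$, that has the following property. Suppose that $z_{n+1}=U_{n,\nu_n}z_n$ and $0<\nu_n\le\nu\le\nu_*$ for all large $n$, that $\sum\nu_n^2=\infty$, and that $\varepsilon_n(q)/\nu_n\to0$. Then*

$$\limsup_{n\to\infty}\|z_n-q\|^2\le\eta(\nu).$$

*Proof.* Put $D_n=\|z_n-q\|^2$. In (2.4) with $x=q$, use Lemma 2.1(a) together with

$$\langle Gz_n,z_n-q\rangle\ge\mu D_n+\langle Gq,z_n-q\rangle,\qquad\|Gz_n\|^2\le2g^2+8D_n.$$

For large $n$ we have $16\nu_n^2\le\mu/4$, $\varepsilon_n(q)\le\mu\nu_n/4$ and $2\nu_n\le(1-\kappa)/2$. Therefore

$$D_{n+1}\le(1-\mu\nu_n^2)D_n+\nu_n^2\Big[h(z_n)-\frac{1-\kappa}{2\nu}\sigma_n(z_n)^2+\frac{\varepsilon_n(q)}{\nu_n}+4\nu^2g^2\Big].$$

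Let $\psi_\nu(t)=(1-\kappa)t^2/(2\nu)$ and $\eta(\nu)=(\Theta(\psi_\nu)+4\nu^2g^2)/\mu$. Since $z_n\in\Omega_n$ for large $n$, the upper limit of the bracket is at most $\mu\eta(\nu)$. Given $\delta>0$, we thus have, for all large $n$,

$$D_{n+1}-\eta(\nu)-\delta\le(1-\mu\nu_n^2)(D_n-\eta(\nu)-\delta).$$

As $\sum\nu_n^2=\infty$, the estimate follows. Finally, $\eta(\nu)\to0$ by Lemma 2.4(b). □

## 3. Extragradient-like selection method and strong convergence results

Fix a modulus $\phi$. For $y,z\in C$, put

$$\Delta_n(y,z)=\langle Gy+Gz,y-z\rangle+2\|Gz\|\phi(\sigma_n(y))-2\|Gy\|\phi(\sigma_n(z)).$$

Starting from any $x\in C$, we define, for $n\ge1$,

$$\begin{cases}z_{n,n}=Q_nx,\qquad z_{n+1,j}=U_{n,1/(j+1)}\,z_{n,j}\quad(1\le j\le n),\\[2pt] \pi_n\text{ is a probability vector with }\sum_{i=1}^n\pi_{n,i}\Delta_n(z_{n,i},z_{n,j})\le0\quad(1\le j\le n),\\[2pt] x_n=\sum_{i=1}^n\pi_{n,i}z_{n,i}.\end{cases} \tag{3.1}$$

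The matrix $(\Delta_n(z_{n,i},z_{n,j}))_{i,j}$ is skew-symmetric, so its game has value zero. Hence $\pi_n$ exists, and it can be found by linear programming. The scheme uses none of $\gamma_n$, $c_n$, $\kappa$, $L$, $\alpha$.

**Theorem 3.1.** *Assume (H). Let $\{x_n\}$ be generated by (3.1), and let $q=P_Ff(q)$.*

*(i) The sequence $\{x_n\}$ is bounded, and its weak cluster points lie in $\Omega$. It converges strongly to $q$ if and only if $\sigma_n(x_n)\to0$.*

*(ii) It converges strongly to $q$ if*

$$\langle f(q)-q,y-q\rangle\le\|f(q)-q\|\,\phi\Big(\frac{1-\kappa}2\sigma(y)\Big) \tag{3.2}$$

*for all $y\in\Omega$ with $\|y-q\|\le4\|f(q)-q\|/(1-\alpha)$. In particular, it does so if these $y$ satisfy the error bound*

$$d(y,F)\le\phi\Big(\frac{1-\kappa}2\sigma(y)\Big). \tag{3.3}$$

*(iii) If $\phi(t)=\Lambda t$, then $\limsup_n\|x_n-q\|$ is bounded by a quantity that depends only on the problem and $\Lambda$, and that tends to $0$ as $\Lambda\to\infty$.*

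*Proof.* For a function $u$ on $C$, write $\mathbb E_nu(z)=\sum_i\pi_{n,i}u(z_{n,i})$. We proceed in four steps.

STEP 1. There are points $p_n\in\{z_{n,1},\dots,z_{n,n}\}$ with $p_n\to q$. For fixed $j$, the parameter $1/(j+1)$ is constant in $n$. Hence the condition on $\varepsilon_n(q)$ in Proposition 2.1 holds, however slowly $\varepsilon_n(q)$ decays. Thus

$$\lim_{j\to\infty}\limsup_{n\to\infty}\|z_{n,j}-q\|=0. \tag{3.4}$$

It suffices to take for $p_n$ a point of the list nearest to $q$.

STEP 2. We show that

$$\limsup_{n\to\infty}\mathbb E_n\big[\mu\|z-q\|^2+2\langle Gq,z-q\rangle+2g\phi(\sigma_n(z))\big]\le0. \tag{3.5}$$

Put $g_n=\|Gp_n\|$ and $\delta_n=\phi(\sigma_n(p_n))$. Then $g_n\to g$, and $\delta_n\to0$ by Lemma 2.1(b). For every $z\in C$,

$$\Delta_n(z,p_n)\ge\mu\|z-p_n\|^2+2\langle Gp_n,z-p_n\rangle+2g_n\phi(\sigma_n(z))-2\delta_n(g_n+2\|z-p_n\|).$$

By (3.1), $\mathbb E_n\Delta_n(z,p_n)\le0$. It follows that $\mathbb E_n\|z-p_n\|^2$ and $g_n\mathbb E_n\phi(\sigma_n(z))$ are bounded.

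After averaging, the last term of the inequality therefore tends to $0$. In the first two terms, $p_n$ may be replaced by $q$ with an error $o(1)$. If $g>0$, then $\mathbb E_n\phi(\sigma_n(z))$ is bounded, so $g_n$ may be replaced by $g$ in the third term. If $g=0$, we discard that nonnegative term. This proves (3.5).

STEP 3. We prove (i). By (3.5) and convexity,

$$\mu\|x_n-q\|^2+2\langle Gq,x_n-q\rangle\le o(1). \tag{3.6}$$

Hence $\{x_n\}$ is bounded. For large $n$, all the $z_{n,i}$ lie in the convex set $\Omega_n$. So $x_n\in\Omega_n$, and the weak cluster points lie in $\Omega$.

*Necessity.* If $x_n\to q$, then $\sigma_n(x_n)\to0$ by Lemma 2.1(b).

*Sufficiency.* If $\sigma_n(x_n)\to0$, Lemma 2.2 places every weak cluster point in $F$. Thus $\liminf_n\langle Gq,x_n-q\rangle\ge0$, and (3.6) gives $x_n\to q$.

STEP 4. We prove (ii) and (iii). The bracket in (3.5) equals

$$\frac\mu2\|z-q\|^2-\big(h(z)-2g\phi(\sigma_n(z))\big).$$

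Consequently,

$$\limsup_{n\to\infty}\|x_n-q\|^2\le\frac2\mu\,\Theta(2g\phi). \tag{3.7}$$

If $g=0$, then $h\le0$ and the right side vanishes. If $g>0$, Lemma 2.4(b) gives (iii).

Suppose that (3.2) holds and $\Theta(2g\phi)>0$. Lemma 2.4(a) provides $y\in\Omega$ with $h(y)>2g\phi(\frac{1-\kappa}2\sigma(y))$. Then $\|y-q\|<4g/\mu$. Since $h(y)\le2\langle f(q)-q,y-q\rangle$, this contradicts (3.2). So (3.2) implies $x_n\to q$.

Finally, (3.3) implies (3.2), because

$$\langle f(q)-q,y-q\rangle\le\langle f(q)-q,y-P_Fy\rangle\le g\,d(y,F).\qquad\square$$

**Remark 3.1.** The scheme of [4] has the form

$$x_{n+1}-x_n=\alpha_n(f(y_n)-x_n)+\beta_n(t_n-x_n)+\nu_n(S^nt_n-x_n),$$

where $\sum\alpha_n=\infty$, $\|t_n-x_n\|\le\lambda_n\|Ay_n\|$ and $\sum\lambda_n<\infty$. Condition (A4) there is printed as $\sum\nu_n=\infty$, but Step 5 of the proof requires $\sum\nu_n<\infty$. Under the latter condition, if $x_n,y_n\to q$, then $\sum\alpha_n(f(y_n)-x_n)$ converges. This forces $f(q)=q$. When $f(q)=q$, condition (3.2) holds for every $\phi$.

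**Remark 3.2.** If $H$ is finite-dimensional, (3.3) holds for some modulus $\phi$. Indeed, $\sigma$ is continuous and vanishes on $\Omega$ exactly on $F$, and the points $y$ in question form a compact set.

For $\kappa=0$, Lemma 2.1(d) turns (3.3) into a condition on the two sets alone.

**Corollary 3.1.** *Assume (H) with $\kappa=0$, and let $d(y,F)\le\Lambda\,d(y,F(S))$ for all $y\in\Omega$ with $\|y-q\|\le4g/\mu$. Then (3.1) with $\phi(t)=2\Lambda t$ converges strongly to $q$.*

Such a constant $\Lambda$ exists whenever the pair $(F(S),\Omega)$ is boundedly linearly regular; see [15] for criteria. No error bound for $A$ or $I-S$ is involved, and $S$ need not leave $\Omega$ invariant.

We next describe convergence in terms of the data instead of the iterates. Call $\xi\in H$ a *multiplier* if

$$\xi\in N_{F(S)}(q)\quad\text{and}\quad f(q)-q-\xi\in N_\Omega(q).$$

**Theorem 3.2.** *Assume (H), and let $\{x_n\}$ be generated by (3.1) with $\phi(t)=\Lambda t$, $\Lambda>0$.*

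*(i) If $x_n\to q$, then there is a multiplier with $\|\xi\|\le2\Lambda g/(1-\kappa)$.*

*(ii) If $\kappa=0$ and there is a multiplier with $\|\xi\|\le\Lambda g/2$, then $x_n\to q$.*

*In particular, for $\kappa=0$, the scheme converges strongly to $q$ for all large $\Lambda$ if and only if a multiplier exists.*

*Proof.* If $g=0$, then $\xi=0$ is a multiplier and $x_n\to q$. So let $g>0$.

(i) Since $x_n\to q$, (3.5) gives $\mathbb E_n\|z-q\|^2\to0$ and $\mathbb E_n\sigma_n(z)\to0$. Fix a large $j$, and write $\nu=1/(j+1)$ and $z_n=z_{n,j}$. By (3.4), $\{z_n\}$ is bounded, and $\limsup_n\|Gz_n\|^2\le M$ with $M$ independent of large $j$.

The inequality $\mathbb E_n\Delta_n(z,z_n)\le0$ now yields

$$\langle Gq+Gz_n,q-z_n\rangle\le2g\Lambda\sigma_n(z_n)+o(1).$$

Since $G$ is monotone,

$$\langle Gz_n,q-z_n\rangle\le g\Lambda\sigma_n(z_n)+o(1). \tag{3.8}$$

Let LIM be a Banach limit in $n$. Put $\xi_n=(z_n-T_nz_n)/\nu$ and $R_j=\nu^{-1}(\operatorname{LIM}\sigma_n(z_n)^2)^{1/2}$. Applying LIM to (2.4) gives

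$$\operatorname{LIM}\langle Gz_n+\xi_n,z_n-y\rangle\le\nu^2(M+R_j^2)\quad\forall y\in\Omega. \tag{3.9}$$

By Lemma 2.1(a),

$$\operatorname{LIM}\langle\xi_n,z_n-p\rangle\ge\frac{1-\kappa}2\,\nu R_j^2\ge0\quad\forall p\in F(S). \tag{3.10}$$

Take $y=p=q$ and use (3.8). After division by $\nu$, we get

$$\Big(\frac{1-\kappa}2-\nu\Big)R_j^2\le g\Lambda R_j+\nu M.$$

Hence $\limsup_jR_j\le2g\Lambda/(1-\kappa)$.

Define $\xi^j\in H$ by $\langle\xi^j,v\rangle=\operatorname{LIM}\langle\xi_n,v\rangle$ for $v\in H$. Then $\|\xi^j\|\le R_j$. Let $\xi$ be a weak cluster point of $\{\xi^j\}$. By (3.4) and the Cauchy–Schwarz inequality, $\operatorname{LIM}\langle\xi_n,z_n-q\rangle\to0$ as $j\to\infty$. Passing to the limit in (3.9) and (3.10), we obtain

$$\langle Gq+\xi,q-y\rangle\le0\quad\forall y\in\Omega,\qquad\langle\xi,q-p\rangle\ge0\quad\forall p\in F(S).$$

Thus $\xi$ is a multiplier with the required bound.

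(ii) For $y\in\Omega$, the definition of a multiplier and Lemma 2.1(d) give

$$\langle f(q)-q,y-q\rangle\le\langle\xi,y-q\rangle\le\langle\xi,y-P_{F(S)}y\rangle\le\|\xi\|\sigma(y).$$

So (3.2) holds. □

It remains to decide which prior information is really needed. By a *method* we mean a procedure that, at step $n$, chooses a point $y_n\in C$, receives $Sy_n$, and outputs $x_n\in H$. Its choices are functions of the answers received so far and possibly of a random seed. It may depend on $H,C,A,f$ in any way. In $\mathbb R^4$, where we need this, the functions are assumed to be jointly measurable.

A scheme with finitely many evaluations per iterate becomes a method by repeating its last output between iterates. For (3.1) we can choose $\pi_n$ of least norm, which is a measurable choice.

Fix $\kappa\in[0,1)$. A *profile* is a pair $(r,\phi)$ of the following kind:

- $r$ is a nonincreasing null sequence with $r_n\ge2^{-n}$;
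- $\phi$ is a concave modulus with $\phi(t)\ge t$, or $\phi\equiv\infty$.

A problem satisfying (H) *has the profile* $(r,\phi)$ if (2.1) holds with data independent of $x$, and

$$\gamma_n+c_n=O(r_n),\qquad d(y,F)\le\phi(\sigma(y))\quad\forall y\in\Omega.$$

The choice $\phi\equiv\infty$ imposes no error bound. For a nonempty set $\mathcal P$ of profiles, let $\mathcal C(\mathcal P)$ be the class of problems having some profile in $\mathcal P$. Consider the conditions

(C1) there is a null sequence $\rho$ such that $r_n=O(\rho_n)$ for every $(r,\phi)\in\mathcal P$;

(C2) $\sup_{(r,\phi)\in\mathcal P}\phi(t)\to0$ as $t\downarrow0$.

**Theorem 3.3.** *(i) If (C1) or (C2) holds, then one deterministic scheme converges strongly to $q$ for every problem in $\mathcal C(\mathcal P)$.*

*(ii) If both fail, there are a compact convex set $C\subset\mathbb R^4$ and a monotone $1$-Lipschitz mapping $A$ on $C$ with the following property. For every $f$ and every method, deterministic or randomized, there is $S$ such that the problem lies in $\mathcal C(\mathcal P)$ and the outputs do not converge in probability to any (possibly random) point of $F$. One can take $S$ uniformly continuous and satisfying (2.1) with $\kappa=0$ and $\gamma_n=0$.*

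*Proof.* (i) Under (C1), we may assume that $\rho$ is nonincreasing, so that $\varepsilon_n(q)=O(\rho_n)$. Put $\nu_n=\min\{1/2,\sqrt{\rho_n+1/n}\}$. Proposition 2.1 applies to $z_{n+1}=U_{n,\nu_n}z_n$ with every $\nu\in(0,\nu_*]$, and so $z_n\to q$. This case is close in spirit to [6–8].

Under (C2), let $\bar\phi=\sup_{\mathcal P}\phi$. This function is nondecreasing and tends to $0$ at $0$, and $\bar\phi(t)/t$ is nonincreasing. It is therefore finite and continuous, hence a modulus. Apply Theorem 3.1(ii) with the modulus $t\mapsto\bar\phi(2t/(1-\kappa))$.

(ii) We first construct the problems, and then choose one on which a given method fails.

STEP 1. *The variational inequality.* Let $C=[-1,1]^3\times[0,1]$, with points $(s,u,v,w)$. Put

$$K=\operatorname{conv}\{(1,t,t^2),\,(-1,-t,t^2):0\le t\le1\},\qquad A=I-P_{K\times[0,1]}.$$

Then $A$ is monotone and $1$-Lipschitz, and $\Omega=K\times[0,1]$.

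Let $0<|\beta|\le1$ and $e=\operatorname{sign}\beta$. The affine inequality $v-2\beta u+\beta^2\ge\beta^2(1-es)/2$ holds on the two generating arcs, and hence on $K$. Its left side equals $(v-\beta^2)-2\beta(u-\beta)$. Therefore

$$|s-e|\le6\beta^{-2}\|(u,v)-(\beta,\beta^2)\|\quad\forall(s,u,v)\in K. \tag{3.11}$$

STEP 2. *The mappings.* Let $I_0=[0,1]$. Given $I_{m-1}$, divide it into $2^{m+4}$ equal closed intervals, and choose one of them, $J_m$, uniformly at random. These choices are independent of each other and of the seed.

Let $I_m$ be the middle third of $J_m$, and let $l_m$ be its left endpoint. Let $\chi_m$ be the trapezoidal function equal to $1$ on $I_m$ and to $0$ outside $\operatorname{int}J_m$. The points $l_m$ increase to the common point $w^*$ of the intervals.

For a real sequence $b=(b_m)$ with $\sum|b_m|\le1$, define

$$a(w)=l_1+\sum_{m\ge1}(l_{m+1}-l_m)\chi_m(w),\qquad\theta(w)=\sum_{m\ge1}b_m\chi_m(w),$$

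$$S(s,u,v,w)=(s,\theta(w),\theta(w)^2,a(w)).$$

The series converge uniformly, so $S:C\to C$ is uniformly continuous. For $m\ge0$ we have $a(I_m)\subset[l_{m+1},w^*]\subset I_{m+1}$.

Put $\beta=\sum b_m$ and $\tau_n=\sum_{m\ge n}|b_m|$. Then $|\theta-\beta|\le\tau_n$ on $I_{n-1}$, and $I_n$ has length at most $2^{-n}$. It follows that

$$\|S^nx-S^ny\|^2\le\|x-y\|^2+20\tau_n^2+4^{-n}\quad\forall x,y\in C. \tag{3.12}$$

Moreover, $F(S)=[-1,1]\times\{(\beta,\beta^2,w^*)\}$ and $S^nx\to P_{F(S)}x$. Hence $\sigma(x)=d(x,F(S))$. There are two cases.

- If $\beta=0$, then $F=F(S)$, so $d(\cdot,F)=\sigma$.
- If $\beta\ne0$, then (3.11) gives $F=\{(\operatorname{sign}\beta,\beta,\beta^2,w^*)\}$ and $d(y,F)\le(1+6\beta^{-2})\sigma(y)$ on $\Omega$.

STEP 3. *Finitely supported sequences $b$ give problems in $\mathcal C(\mathcal P)$.* Since (C2) fails, there is $\delta\in(0,1]$ such that, for every $t_0>0$, some profile in $\mathcal P$ has $\phi(t_0)\ge\delta$. By concavity, for every $\Lambda>0$, some profile has $\phi(t)\ge\min\{\delta,\Lambda t\}$ for all $t$.

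Dilate the whole construction by the factor $\delta/4$. The diameter of $C$ becomes less than $\delta$, while (3.12) and the linear bounds of Step 2 remain valid. Thus the required error bound holds for some profile. If $b$ is finitely supported, (3.12) also gives $c_n=O(4^{-n})=O(r_n)$ for every profile. We continue to use the undilated coordinates.

STEP 4. *The first $n$ answers reveal little about the later entries of $b$.* Fix a method, and let $s_n^b$ be the first coordinate of its $n$th output. Probabilities refer to both the seed and the intervals. We show that

$$b_m=b'_m\ \ (m\le n)\quad\Longrightarrow\quad\mathbb P(s_n^b\ne s_n^{b'})\le1/8. \tag{3.13}$$

Consider an auxiliary run in which the $m$th query is answered using only the terms of index less than $m$ in both series. Its $m$th query depends only on the seed and on $J_1,\dots,J_{m-1}$. So the last coordinate of that query lies in $\operatorname{int}J_m$ with probability at most $2^{-m-4}$.

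If this happens for no $m$, all omitted terms vanish at the queries, and the auxiliary run equals the true run. The two runs therefore differ with probability at most $1/16$. The auxiliary runs for $b$ and $b'$ have the same $n$th output, and (3.13) follows.

STEP 5. *Choice of $b$.* Suppose that the method converges in probability to a point of $F$ for every problem in $\mathcal C(\mathcal P)$ of the above form. For each finite set $Z\subset\mathbb N$ we define a finite word $b^Z$ with sum zero and length $N(Z)$, starting with the empty word for $Z=\emptyset$.

Suppose that $b^Z$ is defined and $k$ exceeds all elements of $Z$. Put $e=(-1)^{|Z|}$. Let $b'$ consist of $b^Z$, followed by $e2^{-k-1}$, followed by zeros. By Steps 2 and 3 and dominated convergence, $s_n^{b'}\to e$ in probability. Choose $n=n(Z,k)\ge\max\{k,N(Z)+1\}$ such that

$$\mathbb P(e\,s_n^{b'}>1/2)\ge7/8. \tag{3.14}$$

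Let $b^{Z\cup\{k\}}$ be the first $n$ entries of $b'$, followed by $-e2^{-k-1}$. All these sequences have $\ell^1$-norm at most $1$. Put

$$N_k=\max\{N(Z):Z\subset\{1,\dots,k\}\}>k.$$

There is a profile $(r,\phi)\in\mathcal P$ for which the set $Z=\{k:r_{N_k}>4^{-k}\}$ is infinite. Otherwise, (C1) would hold with $\rho_n=\min\{4^{-k}:N_k\le n\}$ for large $n$, because every $r$ is nonincreasing.

Let $b$ be the sequence that extends all the words $b^{Z\cap[1,k]}$. Then $\beta=0$. Given $n$, let $k$ be the least element of $Z$ with $N(Z\cap[1,k])\ge n$. Then $\tau_n\le2^{1-k}$ and $n\le N_k$, so

$$\tau_n^2\le4\cdot4^{-k}<4r_{N_k}\le4r_n.$$

By (3.12), and since $d(\cdot,F)=\sigma$ and $\phi(t)\ge t$, this problem has the profile $(r,\phi)$ for every choice of the intervals. Our supposition and dominated convergence then give

$$\mathbb P(|s_n^b-s_{n'}^b|>1)\to0\quad\text{as }n,n'\to\infty.$$

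On the other hand, let $n,n'$ be the times chosen in (3.14) for two consecutive elements of $Z$. The corresponding signs are opposite. By (3.13) and (3.14), each of $s_n^b$ and $s_{n'}^b$ has its prescribed sign and absolute value greater than $1/2$ with probability at least $3/4$. Hence

$$\mathbb P(|s_n^b-s_{n'}^b|>1)\ge1/2$$

for arbitrarily large $n,n'$. This contradiction proves (ii). □

Take for $\mathcal P$ all pairs $(r,\phi)$ with $\phi(t)=\Lambda t$, $\Lambda\ge1$. Both (C1) and (C2) fail, and we obtain the following.

**Corollary 3.2.** *No method converges to a point of $F$ for all problems whose data $A$ and $S$ satisfy the hypotheses of [4, Theorem 3.1]. This remains true in $\mathbb R^4$ with $\kappa=0$ and $\gamma_n=0$, even if $d(y,F)\le\Lambda\,d(y,F(S))$ holds on $\Omega$ for some constant $\Lambda$ unknown to the method.*

Thus the assumption that the modulus is supplied to the method, in Theorem 3.1(ii) and Corollary 3.1, cannot be replaced by the mere existence of a modulus.
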